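Claude

*Autonomous unpublished manuscript*

# THE WEDGE CONJECTURES FOR MINIMUM MEDIAN RESIDUAL FITTING

## ABSTRACT

For n points $(x_i,y_i)$ in the plane, let $w(\beta)$ be the length of the shortest interval holding more than half of the numbers $y_i-\beta x_i$. Minimizing w gives the least median of squares line. Steele and Steiger made two conjectures to the effect that their wedge algorithms examine only $O(n\log n)$ slopes on the average. We disprove both, by nearly the largest possible margin. For a bounded, smooth density, obtained by an arbitrarily small contamination of the normal, w has at least $n^2/(\log n)^{O(1)}$ linear pieces with high probability, and the algorithms examine that many slopes. In contrast, both expected counts are $O(n)$ for every bounded density that decays like $|P|^{-a}$ with $a>2$. For bounded densities of bounded support, all of w can be computed in expected time $O(n^{3/2}\log n)$.

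## 1 INTRODUCTION

A least median of squares line for data $(x_i,y_i)$, $1\le i\le n$, is a minimizer of

(1) $$f(\alpha,\beta)=\text{median}(|y_i-\alpha-\beta x_i|),$$

the median being the h-th smallest value, $h=\lfloor n/2\rfloor+1$. The fit is valued because it withstands contamination of almost half the data (Rousseeuw [11]).

Regard $z_i(\beta)=y_i-\beta x_i$ as n lines. Two of them meet at a *pair slope*, the slope determined by two data points. A *window* at $\beta$ is a set of h points whose values $z_i(\beta)$ are consecutive. Its extreme members are its *ends*, and the distance between them is its *length*. The shortest window has length

$$w(\beta)=2\min_\alpha f(\alpha,\beta).$$

This function is piecewise linear. Let N be its number of pieces.

Steele and Steiger [13] showed that w is minimized at a pair slope, and proposed a way to skip most pair slopes. Call a closed interval W a *wedge* if there is a set S such that

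- S is a window at every slope of W,
- no other line meets an end of S in the interior of W, and
- S is a shortest window at some $\beta_0\in W$. We say that $\beta_0$ *generates* W.

Their algorithms take a pair slope, sort the $z_i$, and strike out all pair slopes in a maximal wedge that it generates. This is repeated until none remain. Algorithm W takes the slopes in order, and Algorithm R takes them at random. If K slopes are processed, the time is $\Omega(Kn)$ and $O((K+n)n\log n)$. They made two conjectures.

> **Conjecture 1.** On an independent sample from any continuous density, Algorithm W has expected time $O((n\log n)^2)$.
>
> **Conjecture 2.** Algorithm R has $EK=O(n\log n)$.

Later work found the minimum by other means. Sweeping the arrangement takes time $O(n^2\log n)$ or $O(n^2)$ [12, 4], and higher dimensions are treated in [5]. Krivulin [7] counted the local minima of f, which are quadratic in number. We know of no previous analysis of K or N for random data.

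The closest results concern a single order statistic of the $z_i(\beta)$. Bárány and Steiger [1] proved that it has $O(n)$ expected vertices for spherically symmetric laws and for uniform laws on convex bodies. Leroux and Rademacher [8] proved $O(n^{5/4})$ for every density. These bounds do not apply to w, because the ranks of the ends of the shortest window depend on both the slope and the sample.

The next section shows how much this matters. We construct one smooth density for which K and N are quadratic up to a power of $\log n$, whatever the order of processing. Since $K\le\binom n2$, the exponent is best possible. The last section shows that a mild tail condition gives $EK=O(n)$ and $EN=O(n)$, with no smoothness or unimodality. This is better than was conjectured. For bounded densities of bounded support, it also gives an algorithm that lists all of w in subquadratic expected time.

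Throughout, $n\ge4$ and the data are in general position: the $x_i$ are distinct, and so are all the pair slopes. On a linear piece of w the ends of the shortest window are then fixed. No line can cross them there, since that would change the number of lines between them. Hence **every piece of w is a wedge**.

The converse is asserted in [13] but is false. For the lines $0,1,2,3-\beta$, slightly perturbed, the wedge of the lowest three extends to $\beta\approx1$, although that window stops being shortest at $\beta\approx0$. Our lower bound allows the algorithms these longer wedges. If a third line meets an end exactly at $\beta_0$, one may strike out a wedge on each side, which affects the bound only by a factor of 2.

## 2 STRUCTURE AND A COUNTEREXAMPLE

**Theorem 1.** *There is an absolute constant c with the following property. For every $\gamma>0$ there is a bounded $C^\infty$ density, a mixture giving weight at least $1-\gamma$ to the standard bivariate normal, such that for n independent observations, with probability tending to 1, at least $n^2/(\log n)^c$ wedges are needed to cover the pair slopes.*

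**Corollary.** *For this density, with probability tending to 1, both K and N are at least $n^2/(\log n)^c$, and Algorithms W and R take time $\Omega(n^3/(\log n)^c)$. Conjectures 1 and 2 are false.*

The construction works like a vernier. Two combs of slightly different spacing slide past one another, and the upper end of the shortest window follows the place where their teeth coincide. A third comb holds the lower end. Because it is periodic, it absorbs the uncertainty in the ranks. With about M teeth we get about $M^2$ coincidences, but each tooth must contain many points to survive sampling. We recover this loss by making each tooth a miniature of its whole comb. Only $O(\log\log n)$ stages are needed, and each loses a constant factor.

One stage is related to the quadratically many changes in the closest pair of moving points [2]. Recursive replacement by thin clusters is familiar from constructions for halving lines [1, 14].

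A *pattern of size $\sigma$* consists of three finite families of weighted lines in the $(\theta,z)$-plane. We think of $\theta$ as time. Families A and H are horizontal, with total weights $\sigma$ and $0.98(0.495\sigma)$. Family F has slope $-1$ and total weight $0.98(0.505\sigma)$. Write $B=H\cup F$.

The pattern $\Pi_0$, of size $\sigma_0\ge10^4$, has one line in each family, all through the origin. Put $R_0=1$ and $\delta_0=10^{-3}$. Given $\Pi_{i-1}$, of size $\sigma=\sigma_{i-1}$, and an integer $M=M_i\ge100$, put

$$m=100M,\qquad v=\frac{M}{2M+1},\qquad \lambda=M+v,\qquad \varepsilon=\frac{10^{-3}}{R_{i-1}}.$$

A *copy at b* of a family of $\Pi_{i-1}$ replaces each intercept a by $b+\varepsilon a$, keeping slopes and weights. Its *center* is the parallel line with intercept b. The pattern $\Pi_i$ is built as follows.

- A has *steps* $\zeta=0,\dots,2M$, step $\zeta$ being a copy of the old A at $\zeta\lambda$. It also has a *cap*, a single line at height $2M\lambda+1$, whose weight brings the total to $\sigma_i=m\sigma/0.98$.
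- H has *units* $H_\eta$, $0\le\eta<m$. The *core* of $H_\eta$ is a copy of the old H at $\eta M$. Its two *guards* are the lines $\eta M\pm\frac34$, each of weight $0.00495\sigma$.
- F has units $F_\xi$, $0\le\xi<m$. The core of $F_\xi$ is a copy of the old F at $\xi(M+1)$. Its guards are the lines $\xi(M+1)\pm\frac34-\theta$, each of weight $0.00505\sigma$.

The units weigh $0.495\sigma$ and $0.505\sigma$, so $\Pi_i$ is a pattern of size $\sigma_i$. All its intercepts are bounded by $R_i=2mM$. Put $\delta_i=\varepsilon\delta_{i-1}$.

A *realization* of $\Pi_i$ on an interval $J\supseteq[-R_i,R_i]$ replaces each weighted line by a nonempty finite set of lines that stay within $\delta_i$ of it on J. All these lines are distinct. Each step, core and guard created at a stage $l\le i$, in each of its copies, must satisfy

(2) $$|\text{number of lines}-\text{weight}|\le\frac{\sigma_{l-1}}{10^5M_l}.$$

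Let $a_j(\theta)$ and $b_j(\theta)$ be the j-th smallest heights of the realized lines of A and of B. We call these functions *levels*. Given an integer e, an index j is *optimal* at $\theta$ if it minimizes $b_{e+j}(\theta)-a_j(\theta)$ among the indices for which both terms exist. A closed interval $W\subseteq J$ is *quiet* if, for some j that is optimal at some $\theta_0\in W$, no two lines of B meet on the level $b_{e+j}$ in the interior of W.

**Main Lemma.** *For every realization of $\Pi_i$ and every integer $e\in[0.6\sigma_i,0.7\sigma_i]$, there are at least $\prod_{l\le i}(M_l^2/50)$ times in $[-R_i,R_i]$, called marks, such that two lines of B meet at each mark and no quiet interval contains two marks.*

**Proof:** For $i=0$, mark one meeting of an H line and an F line.

Let $i\ge1$. There are at most $603M$ steps, cores and guards of stage i, so their errors in (2) total less than $0.007\sigma$. Every realized line is within $0.002$ of the center of its step or core, or of its ideal guard or cap.

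Let W be a quiet interval with nonempty interior. Let j and $\theta_0$ be as in the definition, and let p be the line that forms $b_{e+j}$ on W.

*(a) Quiet intervals are short.* We show that $W\cap[-4M^2,4M^2]$ has length at most $M+4$.

Let $j_\zeta$ be the first index in step $\zeta$, and let $j_{2M+1}$ be the first in the cap. If $j>j_{2M+1}$, optimality gives $b_{e+j}-b_{e+j_{2M+1}}\le0.004$ at $\theta_0$. So short a range of heights meets at most one unit from each family. In every case, therefore, $j\le(2M+3)\sigma$, and

$$0.61m\sigma\le e+j\le0.74m\sigma.$$

Suppose $|\theta|\le4M^2=0.04mM$. Counting units shows that fewer than $0.55m\sigma$ lines of B lie below height $0.5mM$, and more than $0.79m\sigma$ lie below $0.85mM$. So p lies between these heights. Both families extend well beyond this range.

If $p\in H$, some guard of F is between 1 and $M+2$ above it. If $p\in F$, some guard of H is between 1 and $M+2$ below it. That guard crosses p within time $M+3$, which proves the claim.

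*(b) Diagonals.* The centers of $F_\xi$ and $H_\eta$ meet at height $\eta M$, at the integer time $\xi(M+1)-\eta M$. The *diagonal* $(\xi_0,\eta_0)$ pairs each $\zeta=0,\dots,2M+1$ with the units $F_{\xi_0+\zeta}$ and $H_{\eta_0+\zeta}$. They meet at time $t_0+\zeta$, where $t_0=\xi_0(M+1)-\eta_0M$. The *offset* of the diagonal is

$$\mu=e/\sigma-0.505\xi_0-0.495\eta_0.$$

Passing to the *successor* $(\xi_0+1,\eta_0-1)$ increases $t_0$ by $2M+1$ and decreases $\mu$ by $0.01$.

For integers s and k, the diagonal $(s+k,s-k)$ has $\mu=e/\sigma-s-0.01k$ and $t_0=s+k(2M+1)$. Call it *chosen* if $|k|\le M$ and $0.65\le\mu<0.66$. One residue class of k modulo 100 admits such an s, so at least $M/100$ diagonals are chosen. They have $0.61m\le s\le0.72m$, so all the units used below exist. Their intervals

$$I=[t_0-2M,\ t_0+4M]$$

are disjoint and lie in $[-4M^2,4M^2]$.

*(c) Locating the optimum.* Fix a chosen diagonal, and consider it together with its two predecessors and two successors. All five offsets are in $[0.63,0.68)$.

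Suppose one of the five pairs $\zeta$ with $F_\xi$ and $H_\eta$, meeting at time t. Let $n^-$ count the lines in the units $F_{\xi'}$, $\xi'<\xi$, and $H_{\eta'}$, $\eta'<\eta$. A step weighs as much as one unit from each family, so

(3) $$|e+j_\zeta-1-n^--\mu\sigma|\le0.007\sigma.$$

Replace each line by its center, or by its ideal guard or cap. This moves each level by at most $0.002$. Write $\bar b$ for the resulting levels of B.

For $|\theta-t|\le M-1$, the higher of the centers of $F_\xi$ and $H_\eta$ is at height $\eta M+\max(t-\theta,0)$. All units of smaller index are wholly below it, and all of larger index are wholly above it. Of the lines in $F_\xi\cup H_\eta$, at most $0.52\sigma$ are strictly below it, and at least $0.98\sigma$ are at or below it. By (3), this height is $\bar b_{e+j_\zeta}(\theta)$.

Using $\eta_0$ and $t_0$ from the chosen diagonal, put

$$V_\zeta(\theta)=\bar b_{e+j_\zeta}(\theta)-\zeta\lambda+v(\theta-t_0)-\eta_0M.$$

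On the l-th successor, $|l|\le2$, we have $\eta=\eta_0+\zeta-l$ and $t=t_0+\zeta+l(2M+1)$. Substitution gives $V_\zeta(t)=0$, and hence

(4) $$V_\zeta(\theta)=\max\{v(\theta-t),\,(1-v)(t-\theta)\}\qquad\text{for }|\theta-t|\le M-1.$$

Now let $\theta\in I$. For each $\zeta$, the nearest of its five meeting times, say t, is within $M+\frac12$ of $\theta$. Since $V_\zeta$ is 1-Lipschitz and $0.49<v<0.5$, equation (4) gives

$$V_\zeta(\theta)\ge\min(1,\ 0.49|\theta-t|).$$

On the other hand, each integer in I is a meeting time of exactly one $\zeta\le2M$. So some step has $V_\zeta(\theta)\le0.26$.

Add the common quantity $v(\theta-t_0)-\eta_0M$ to all the values $b_{e+j}-a_j$. The least value is then at most $0.264$. An index in step $\zeta$ has value at least $V_\zeta-0.004$. An index in the cap has value at least $V_{2M+1}+\lambda-1.004$. Consequently, **if $\theta_0\in I$, then j lies in a step $\zeta$ that has a meeting time t with $|\theta_0-t|\le0.55$.**

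For $|\theta-t|\le0.6$, the two cores that meet at t occupy a fixed block of consecutive levels. Every other line of B is more than $0.14$ away from them. The block contains $e+j_\zeta$, by (3). It also contains $e+j$, since otherwise $j_\zeta$ would be better than j at $\theta_0$.

Thus p belongs to one of these cores. The guards of the other unit cross p within $0.01$ of the times $t\pm\frac34$. Therefore

(5) $$W\subset(t-0.8,\ t+0.8).$$

*(d) The recursion.* On a chosen diagonal, take $0\le\zeta\le2M$ and $t=t_0+\zeta$. Subtract $\zeta\lambda$ from the lines of step $\zeta$, and subtract $\eta M$ from those of the two cores paired with it. Divide heights by $\varepsilon$, and use the time $\theta'=(\theta-t)/\varepsilon$. The result is a realization of $\Pi_{i-1}$ on $|\theta'|\le0.8/\varepsilon$.

Let $e'$ be $e+j_\zeta-1-n^-$, less the number of lines in the two lower guards. It is within $0.007\sigma$ of $(\mu-0.01)\sigma$, so it lies in $[0.6\sigma,0.7\sigma]$. Take the marks supplied by induction for $e'$. In the original time they are within $0.001$ of t. There are at least $(M/100)(2M+1)\ge M^2/50$ different integers t, so we have the required number of marks.

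Suppose W contains one of these marks. By (a), $\theta_0$ lies in the interval I of its diagonal. By (5), all marks in W belong to the single integer t found in (c).

For $|\theta-t|\le0.6$, index $j'$ of the small realization, with shift $e'$, selects the same two lines as index $j_\zeta-1+j'$ of the large one. Thus $j-j_\zeta+1$ is optimal in the small realization at the image of $\theta_0$, and the image of W is quiet there. By induction, W contains only one mark. ■

It remains to put patterns for all sample sizes into one density.

**Proof of Theorem 1:** We may assume $\gamma\le0.01$. For each integer $r\ge r_0$, with $r_0$ large, we build a component that serves the sample sizes $2^r\le n<2^{r+1}$. It has probability $3.98\omega$, where $\omega=\gamma/(4r^2)$. These probabilities sum to some $\gamma_0\le\gamma$, and the normal receives the rest.

*The stages.* Put $s_0=r^4$ and

$$M_i=\min\left(\lfloor s_{i-1}^{1/4}\rfloor,\ \Big\lfloor\frac{2^r\omega}{103s_{i-1}}\Big\rfloor\right),\qquad s_i=\frac{100M_is_{i-1}}{0.98}.$$

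Continue as long as $M_i\ge100$, say for L stages. Then $2^r\omega/10300\le s_L\le2^r\omega$.

If the first term gives the minimum, then $s_i\ge s_{i-1}^{5/4}$. If the second does, stage i is the last. Hence $L=O(\log r)$. For large r and an absolute constant c, the number of marks is at least

(6) $$\prod_{i\le L}\frac{M_i^2}{50}\ \ge\ 10^{-6L}\Big(\frac{s_L}{s_0}\Big)^2\ \ge\ \frac{n^2}{(\log n)^c}.$$

*The placement.* Put $R=R_L$, $\tau=8^{-r}$ and $\kappa=\tau/(6R)$. Relate slope to time by $\beta=2^{-r}+\kappa\theta/X$, where $X\ge2^r$ will be large. The times $|\theta|\le2R$ form an interval $J_r$ of slopes, of length at most $\tau$.

Choose Q so that the normal part of the mixture gives probability $\frac12-1.65\omega$ to the strip $|y-2^{-r}x|\le Q$. Send a line $\ell(\theta)$ of $\Pi_L$ to

$$z=-Q+\kappa(\ell(\theta)-\theta)\quad\text{if }\ell\in A,\qquad z=Q+\kappa(\ell(\theta)-\theta)\quad\text{if }\ell\in B.$$

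This map preserves optimal indices and meetings within B. Give these lines probabilities proportional to their weights, with A receiving $\omega$ in all. Add two *sweepers*, $z=\pm15-10\theta/R$, each with probability $\omega$.

Each of these lines is $y-\beta x$ for a point with $x\ge X$. The points whose lines stay within $\kappa\delta_L$ of it on $J_r$ form a parallelogram. This lies in $x\ge X/2$ and has area proportional to X. Spread the line's probability over the parallelogram as a smooth bump of height $O(1/X)$. On $J_r$, all lines from A and B stay within $\tau$ of $-Q$ and Q respectively.

Take X so large that the component has density at most $2^{-r}$, and that all its lines have $|z|\ge5$ whenever $|\beta-2^{-r}|\ge2^{-r}/3$. The latter range includes every other $J_{r'}$. The sum of the components is locally finite, so the mixture is bounded and $C^\infty$.

*The sample.* Let $2^r\le n<2^{r+1}$, and use expected counts as the weights of the pattern. Then $\sigma_L=n\omega$, and $\sigma_i\ge s_i$ for all i. With probability tending to 1, the following hold.

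(i) The sample realizes $\Pi_L$ on $[-2R,2R]$ and includes lines from both sweepers. Indeed $\sigma_{i-1}/M_i^2\ge r^2$, so by Chernoff's bound each of the $O(nL)$ requirements fails with probability $e^{-\Omega(r^2)}$.

(ii) The sizes of A and B are within $n^{2/3}$ of their means, and at most $0.011n$ points are not normal.

(iii) The number of normal points in every strip or halfplane is within $n^{2/3}$ of its mean. This follows from the Vapnik–Chervonenkis inequality [15], which bounds the largest such deviation by $O(\sqrt{n\log n})$ with probability tending to 1.

(iv) No line of a normal point comes within $4\tau$ of $\pm Q$ on $J_r$. This fails with probability $O(n\tau)$.

By (ii) and (iii), at every slope the fraction of the values $z_i/\sqrt{1+\beta^2}$ in any interval is within $0.02$ of its standard normal probability. In these units $[-0.75,0.75]$ holds more than half the sample, while $(0.1,\infty)$ and $(-\infty,-0.1)$ each hold less than half. So every shortest window lies in $[-1.6,1.6]$, with at least $0.03n$ points on each side.

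These points remain on their sides throughout a wedge. The window of any wedge therefore stays in $[-3,3]$ in the same units. In particular, on $J_r$ it lies in $|z|<4$.

Let $n_0$ be the number of normal lines between $-Q$ and Q on $J_r$, which is constant by (iv). Put

$$e=h-1-|A|-n_0=0.65n\omega+O(n^{2/3}).$$

The Main Lemma applies to this e. Its marks are pair slopes, and (6) bounds their number from below.

Suppose a wedge W, with window S and generating slope $\beta_0$, contains two marks. During each of the time intervals $[-2R,-R]$ and $[R,2R]$, a sweeper passes from above 4 to below $-4$. So W contains neither interval, and $W\subseteq J_r$. At a mark, the sweepers and all other components have $|z|>4$. Hence S contains only normal points and points of A and B.

For each admissible j, the range from the j-th line of A to the $(e+j)$-th line of B holds at least h points. Thus S has length at most $2Q+2\tau$ at $\beta_0$. Among intervals of a given length, the centered one has the greatest normal probability. By (iii), S therefore has at most $(\frac12-1.65\omega)n+O(n^{2/3})$ normal points.

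It follows that S has more than $1.6n\omega$ points of $A\cup B$, so it meets both families. Its ends are then within $3\tau$ of $\mp Q$, and by (iv) they belong to A and B.

Thus, for some j, S consists of the lines of A from the j-th upward, the $n_0$ normal lines, and the lowest $e+j$ lines of B. This j is optimal at $\beta_0$, because S is shortest there. So W is quiet, contrary to the Main Lemma. ■

## 3 LINEAR BOUNDS AND AN ALGORITHM

The counterexample uses remote leverage points. Something of this kind is unavoidable. For a density $\varphi$, let

$$\Lambda=\sup_\ell\int_\ell|P|\,\varphi(P)\,ds,$$

where $\ell$ ranges over all lines in the plane and ds is arc length. This is finite whenever $\varphi(P)\le C(1+|P|)^{-a}$ with $a>2$. Examples are bounded densities of bounded support, log-concave densities, the bivariate t and Cauchy densities, and finite mixtures of these.

**Theorem 2.** *For n independent observations from $\varphi$, both EN and EK are at most $C\Lambda n+1$, with C absolute. Thus Algorithms W and R have expected time $O(n^2\log n)$ when $\Lambda<\infty$. If $\varphi$ is also continuous and positive, then $EN=\Theta(n)$.*

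The proof rests on a fact about one dimension: whatever the density, the shortest window has few close competitors. An *r-window* will mean r consecutive sample values.

**Little Lemma.** *Take n independent observations from any density on the line, and let $n/2\le h\le n$ and $1\le k<h$. Let $Y_k$ count the $(h-k)$-windows that are shorter than every h-window. Then $EY_k\le33000k^2$.*

The proof double counts by inserting and deleting random points, in the spirit of Clarkson and Shor [3]. Turning a near winner into the winner by a small change is the idea of the isolation lemma [10].

**Proof:** Keep h fixed, and write $y(\nu,k)$ for $EY_k$ when the sample size is $\nu\le n$. We show that if $h\ge4k^2+k+4$, then

(7) $$y(\nu,k)\le16128k^2+\tfrac18\,y(\nu-k,2k).$$

We may assume $\nu\ge h-k$, since otherwise there is nothing to count. Put $l=2k^2$ and $\tau=16^{-1/k}(l-k)/\nu$.

The *left zone* of an $(h-k)$-window is the open interval between its first and $(l+2)$-th points. The *right zone* is defined symmetrically. The zones are disjoint, and each holds l points. Call a window counted by $Y_k$ *fat* if both its zones have probability at least $\tau$.

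Add 2k independent observations. A given fat window receives the first k in its left zone and the others in its right zone with probability at least $\tau^{2k}$. It then becomes an $(h+k)$-window that is shorter than every old h-window. The shortest $(h+k)$-window must therefore have fewer than h old points, and so it contains a new point from each zone. The two windows differ by a shift of at most $l+k$ ranks.

Now condition on the enlarged sample without its labels. At most $2(l+k)+1\le7k^2$ windows are that close to the shortest. For each one, the new labels fall in the required positions with probability at most $((l+k)/\nu)^{2k}$. Hence the expected number of fat windows is at most

$$7k^2\Big(\frac{l+k}{\nu\tau}\Big)^{2k}=7k^2\cdot256\Big(\frac{2k+1}{2k-1}\Big)^{2k}\le16128k^2.$$

Next let Z be the number of windows counted by $Y_k$ whose left zone has probability less than $\tau$. Each such zone holds at least $(l-k)^k$ ordered k-tuples of distinct observations. Deleting a tuple leaves an $(h-2k)$-window that is shorter than every remaining h-window. That smaller window determines the zone.

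There are at most $\nu^k$ tuples of labels. Given the other observations, a tuple falls in a specified zone of this kind with probability at most $\tau^k$. Therefore

$$(l-k)^kEZ\le(\nu\tau)^k\,y(\nu-k,2k),$$

so $EZ\le y(\nu-k,2k)/16$. The same holds for right zones, and (7) follows.

Iterate (7) until $k'=2^ik$ has $h<4k'^2+k'+4$. At that point the remaining count is at most $n\le2h\le18k'^2$. The total is at most $16128k^2\sum_i2^{-i}+18k^2<33000k^2$. ■

**Proof of Theorem 2:** Call an ordered pair $(p,q)$ *best* at $\beta$ if $[z_p,z_q]$ has length $w(\beta)$ and holds at least h values. Call $\beta$ *critical* if two different pairs are best.

The set of slopes where a given pair is best is closed. Between consecutive critical slopes, the best pair is therefore constant, and no line meets its ends. Processing one slope in such an interval strikes out all of it. So if D slopes are critical, then $N\le D+1$ and $K\le2D+1$.

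It suffices to count critical slopes in $[-1,1]$. Exchanging x and y handles the others and preserves $\Lambda$.

At a critical slope there is a nontrivial relation $z_q-z_p=z_{q'}-z_{p'}$. After cancelling repeated terms, charge the slope to the index i in the relation with the largest $|x_i|$. The relation then reads $z_i(\beta)=u(\beta)$. Here u belongs to a finite list of affine functions determined by the other points, and its slope satisfies $|u'|\le3|x_i|$.

Fix those other $n-1$ points, and let $Y(\beta)$ be the count $Y_1$ for their values at $\beta$. Let $T(\beta)$ be the set of values t of $z_i$ that make $\beta$ critical, with i appearing in the relation. We claim that

(8) $$|T(\beta)|\le4Y(\beta)$$

whenever the old values and their differences are all distinct. This excludes only finitely many $\beta$.

If t equals an old value, that value is an end of an interval that holds at least $h-1$ old values and is no longer than any old h-window. It is then an end of a window counted by Y. This leaves at most 2Y choices.

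Otherwise t is an end of a shortest window S, and removing t leaves a window counted by Y. Fix that window and the side on which t lies, which can be done in 2Y ways. Then t is confined to one gap between old values. As t moves outward in this gap, S gets strictly longer and no other window gets longer. So S ties with the shortest other window for at most one t. This proves (8).

For fixed x, the equation $y=\beta x+u(\beta)$ gives $|dy|=|x+u'|\,d\beta$. This is at most $4|x|\,d\beta$ when $|u'|\le3|x|$. Change variables in this way and sum over the distinct functions u. The conditional expected number of slopes charged to i is at most

$$\int_{-1}^1\sum_{t\in T(\beta)}\int4|x|\,\varphi(x,\beta x+t)\,dx\,d\beta\ \le\ 16\Lambda\int_{-1}^1Y(\beta)\,d\beta.$$

At each fixed $\beta$ the old values are an independent sample from a density, so $EY(\beta)\le33000$. Summing over i proves the upper bounds.

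For the lower bound, let $p=p(\beta)$ be the lower end of the shortest $(h-1)$-window of the other points. If $z_i(\beta)=z_p(\beta)$, adding i produces a shortest h-window with two lines meeting at its end. Almost surely no other window ties with it at this pair slope, so $\beta$ is a breakpoint of w. Each breakpoint arises from at most two indices i. The same change of variables gives

$$EN\ge\frac n2\,E\int_{-1}^1\!\int|x-x_p|\,\varphi(x,\beta x+z_p)\,dx\,d\beta.$$

Choose b so that $P(|y-\beta x|\le b)\ge0.9$ for all $|\beta|\le1$. With probability tending to 1, uniformly in $\beta$, the interval $[-b,b]$ holds more than $0.8n$ values, and then $|z_p|\le3b$. If $\varphi$ is continuous and positive, the part of the inner integral with $|x|\le1$ is then bounded away from zero. Hence $EN=\Omega(n)$. ■

Because a wedge may be longer than a piece, Algorithm W does not determine w. The Little Lemma leads to a method that does. Bisecting the slopes and discarding hopeless candidates is a branch and bound strategy, of the kind that Mount et al. [9] used to search for the minimum.

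Again it suffices to treat $|\beta|\le1$. Let $\rho=\max|x_i|$. For an interval I with midpoint $\beta$, put $\Delta=\rho|I|/2$. On I, every $z_i$ and every order statistic stays within $\Delta$ of its value at $\beta$.

Identify a window by its ranks. Call it *live* if its length at $\beta$ is at most $w(\beta)+4\Delta$. Only live windows can be shortest somewhere in I. Call a point *kept* if its value at $\beta$ is within $8\Delta$ of an end of a live window.

**Algorithm P** (begin with $I=[-1,1]$ and all points, ranks and windows):

- sort the inherited points by $z_i(\beta)$, and assign them the inherited ranks in order
- find $w(\beta)$ and the live windows among the inherited windows
- discard all other windows, and all points not kept, together with their ranks
- if $|I|>1/n$
  - apply the algorithm to each half of I
- otherwise
  - compute the length of each live window as a function on I
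  - output the lower envelope of these functions

**Theorem 3.** *Algorithm P computes w exactly for all data in general position. On an independent sample from a bounded density of bounded support, its expected time is $O(n^{3/2}\log n)$.*

**Proof:** In passing to the midpoint of a half of I, each value and each order statistic moves by at most $\Delta/2$. It follows that a window live on the half was live on I. Also, a point kept on the half was within $5\Delta$ of a live end at $\beta$. Such a point can change order only with points that were within $\Delta$ of it, and these were all kept. It therefore receives its true rank. The same is true of the new ends of all inherited windows.

In a final interval, a live end can be formed only by points within $2\Delta$ of it at the midpoint, and their ranks are known. This proves correctness.

For the time, put $k=\lceil C(n|I|+\log n)\rceil$, with C large enough for the given density. The $z_i(\beta)$ have uniformly bounded densities, and $\rho$ is bounded. By Chernoff's bound, with probability at least $1-n^{-10}$, at no midpoint does an interval of length $8\Delta$ hold more than k values. The time is always $O(n^5)$, so the exceptional event is negligible.

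Outside that event, each kept point is within k ranks of a live end. Also, deleting the lowest k points of a live window makes it shorter than $w(\beta)$. Suppose $3k<h$. If a live window starts at rank j, the $(h-3k)$-windows starting at ranks $j+k,\dots,j+3k$ are thus all counted by $Y_{3k}$. So at most $2Y_{3k}$ points are kept. If $3k\ge h$, at most $n\le6k$ are kept. By the Little Lemma, the expected cost of all the sorting is of order

$$\sum_{2^d\le4n}2^d\min\{n,\ (n2^{-d}+\log n)^2\}\log n=O(n^{3/2}\log n).$$

In the $O(n)$ final intervals, $k=O(\log n)$. The length of each live window has $O(k^2)$ pieces, found in time $O(k^3)$. The envelope of s segments takes time $O(s\log s)$ [6]. These intervals therefore cost $n(\log n)^{O(1)}$ in all, on the average. ■

By Theorem 1, no algorithm can list w in expected time $O(n^{2-\epsilon})$ for every bounded smooth density, because the output can be too long. This is not a lower bound for finding the minimum alone.

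We do not know whether the power of $\log n$ in Theorem 1 is necessary, or which growth rates occur for densities that decay like $|P|^{-a}$ with $a\le2$. With several predictors, w is a piecewise linear function of a vector of slopes, and we have not determined its expected number of cells.

## References

[1] Bárány, I. and Steiger, W. On the expected number of k-sets. *Discrete Comput. Geom.* 11, 1994.

[2] Basch, J., Guibas, L. J. and Hershberger, J. Data structures for mobile data. *J. Algorithms* 31, 1999.

[3] Clarkson, K. L. and Shor, P. W. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.

[4] Edelsbrunner, H. and Souvaine, D. L. Computing least median of squares regression lines and guided topological sweep. *J. Amer. Statist. Assoc.* 85, 1990.

[5] Erickson, J., Har-Peled, S. and Mount, D. M. On the least median square problem. *Discrete Comput. Geom.* 36, 2006.

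[6] Hershberger, J. Finding the upper envelope of n line segments in O(n log n) time. *Inform. Process. Lett.* 33, 1989.

[7] Krivulin, N. An analysis of the least median of squares regression problem. arXiv:1210.4963.

[8] Leroux, B. and Rademacher, L. Improved bounds for the expected number of k-sets. arXiv:2106.04782.

[9] Mount, D. M., Netanyahu, N. S., Romanik, K., Silverman, R. and Wu, A. Y. A practical approximation algorithm for the LMS line estimator. *Comput. Statist. Data Anal.* 51, 2007.

[10] Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.

[11] Rousseeuw, P. J. Least median of squares regression. *J. Amer. Statist. Assoc.* 79, 1984.

[12] Souvaine, D. L. and Steele, J. M. Time- and space-efficient algorithms for least median of squares regression. *J. Amer. Statist. Assoc.* 82, 1987.

[13] Steele, J. M. and Steiger, W. L. *Algorithms and Complexity for a Statistical Problem. Minimum Median Residual Fitting.* Report DCS-TR-149, Rutgers University, 1984.

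[14] Tóth, G. Point sets with many k-sets. *Discrete Comput. Geom.* 26, 2001.

[15] Vapnik, V. N. and Chervonenkis, A. Ya. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.
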